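# Smoothing by mollifiers: a short proof of the correspondence between nondegenerate KKT points

Claude

*Autonomous unpublished manuscript*

**Abstract** Jongen and Stein replace the finitely many inequality constraints of a nonlinear program by the mollification of their minimum. Suppose that the data are $C^2$, the feasible set is nonempty and compact, the Mangasarian–Fromovitz constraint qualification holds, and all Karush–Kuhn–Tucker points are nondegenerate. Their theorem states that, for small smoothing parameters, the Karush–Kuhn–Tucker points of the two problems correspond one to one, with nondegeneracy and Morse indices preserved. We give a short proof based on dominated convergence and one convex minimization problem. It needs no surface integrals and no algebraic topology, and it treats any number of active constraints directly.

**Keywords** Nonlinear optimization · Mollifier · Karush–Kuhn–Tucker point · Rescaling · Morse index

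**AMS subject classifications** 90C31 · 90C30 · 57R12

## 1 Introduction

Let $f$ and $g_i$, $i\in I=\{1,\dots,p\}$, be functions in $C^2(\mathbb R^n,\mathbb R)$. This article concerns the problem

$$P:\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)\ge 0,\quad i\in I,$$

whose feasible set is called $M$.

In [9, 10] Jongen and Stein approximate $P$ by a problem with one smooth constraint, obtained by mollifying $\min_{i\in I}g_i$. The main theorem of [10], Theorem 3.7 there, matches the Karush–Kuhn–Tucker (KKT) points of the two problems and their Morse indices, under Assumptions 3.1–3.3 below. Its parts (a) and (b) are quoted from [9], and most of [10] is devoted to part (c). We know of no other proof of that part. Here we prove all three parts without using any result of [9, 10].

The proof in [10] expresses the Hessian of the mollified constraint by surface integrals and passes to the limit in integrals over moving domains and hypersurfaces. It then solves a limit system by a no-retraction argument on the faces of a simplex, followed by a correction step. We keep from [10] the substitution $x=\bar x+\varepsilon d$ and the plan of applying the implicit function theorem at $\varepsilon=0$. Two observations replace the steps just listed.

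- After the substitution, the constraint enters the KKT system only through convolutions with a *fixed* kernel. Bounded convergence almost everywhere of the convolved functions therefore gives convergence of all derivatives, and no formula for the Hessian is needed.
- The normal part of the limit system is the optimality condition of a convex problem with compact level sets. A minimizer solves it.

Two points that are left implicit in [10] are also covered. The computation there is carried out for $n$ active constraints, where the Morse index is zero, and the reduction to this case is explained geometrically. We include the tangential variables by dividing their equations by $\varepsilon$. Furthermore, uniqueness in the variable $d$ concerns only a neighborhood of size $\varepsilon$ in $x$. An error bound extends it to a fixed neighborhood and also yields parts (a) and (b).

Several ingredients have precedents. Prescribing the masses of polyhedral cells through a concave function is the method of Aurenhammer, Hoffmann and Aronov [1]; a related surjectivity theorem for choice probabilities is given in [12]. Kitagawa, Mérigot and Thibert [11] derive strict concavity of such functions from positive cell masses and a connectedness condition, and our Lemma 3.7 is an elementary instance of this principle. Blow-ups of mollified piecewise smooth functions and vector fields are studied systematically in [2]. For earlier work on smoothing in optimization see [4] (mollifiers) and [6, 8] (logarithmic smoothing).

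## 2 Preliminaries

### 2.1 Regularity concepts

For $\bar x\in M$ put $I_0(\bar x)=\{i\in I\mid g_i(\bar x)=0\}$. The *Mangasarian–Fromovitz constraint qualification* (MFCQ) at $\bar x$ asks for a vector $\xi$ with $Dg_i(\bar x)\xi>0$ for all $i\in I_0(\bar x)$. We call $\bar x$ a *KKT point* if $\nabla L(\bar x)=0$ holds for

$$L=f-\sum_{i\in I_0(\bar x)}\bar\lambda_i g_i$$

with some multipliers $\bar\lambda_i\ge0$. A KKT point is *nondegenerate* if

- the vectors $\nabla g_i(\bar x)$, $i\in I_0(\bar x)$, are linearly independent (LICQ),
- $\bar\lambda_i>0$ for all $i\in I_0(\bar x)$, and
- the restriction of $D^2L(\bar x)$ to $T_{\bar x}M=\{d\mid Dg_i(\bar x)d=0,\ i\in I_0(\bar x)\}$ is nonsingular.

We write $\operatorname{ind}$ for the number of negative eigenvalues of a symmetric matrix or form. The *Morse index* of $\bar x$ is $\operatorname{ind}(D^2L(\bar x)|_{T_{\bar x}M})$. A form on the zero space counts as nonsingular with index zero.

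Convergence in $C^k_{\rm loc}$ means uniform convergence on compact sets of all derivatives up to order $k$. The next two facts are standard.

**Lemma 2.1 ([3, 7])** *Let $A$ be a symmetric $(n,n)$-matrix and $B$ an $(n,m)$-matrix of rank $m$. Then $\begin{pmatrix}A&B\\ B^\top&0\end{pmatrix}$ is nonsingular if and only if $A|_{\ker B^\top}$ is, and its index equals $m+\operatorname{ind}(A|_{\ker B^\top})$.*

**Lemma 2.2 (Implicit function theorem)** *Let $H_\varepsilon\to H_0$ in $C^1_{\rm loc}(\mathbb R^N,\mathbb R^N)$ for $\varepsilon\searrow0$, and let $\bar w$ be a zero of $H_0$ with nonsingular Jacobian. Then there is a closed ball $W$ around $\bar w$ in which $H_\varepsilon$ has exactly one zero $w^\varepsilon$ for all small $\varepsilon>0$, and $w^\varepsilon\to\bar w$.*

*Proof* For small $W$ and $\varepsilon$, the map $w\mapsto w-DH_0(\bar w)^{-1}H_\varepsilon(w)$ has Lipschitz constant at most $1/2$ on $W$, and it moves $\bar w$ by $o(1)$. Apply Banach's fixed point theorem. □

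### 2.2 Mollifiers

Let $B(x,r)$ denote the open Euclidean ball. The standard mollifier $\eta$ is the multiple of $\exp(1/(\|x\|^2-1))$ on $B(0,1)$, extended by zero, which has integral one. It is smooth, radial and positive on $B(0,1)$. We put $\eta_\varepsilon(x)=\varepsilon^{-n}\eta(x/\varepsilon)$.

A locally Lipschitz function $u$ is differentiable almost everywhere, and $\nabla(\varphi*u)=\varphi*\nabla u$ holds for each smooth kernel $\varphi$ with compact support [5, Chap. 5].

**Lemma 2.3** *Let measurable functions $u_\varepsilon$ converge almost everywhere to $u_0$ for $\varepsilon\searrow0$. Suppose that on each bounded set they are uniformly bounded for small $\varepsilon$. Then $\eta*u_\varepsilon\to\eta*u_0$ in $C^k_{\rm loc}$ for every $k$.*

*Proof* On $B(0,r)$ each partial derivative satisfies

$$|\partial^\beta(\eta*u_\varepsilon-\eta*u_0)|\le\max|\partial^\beta\eta|\int_{B(0,r+1)}|u_\varepsilon-u_0|\,dz.$$

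The right-hand side tends to zero by dominated convergence. □

## 3 The smoothed problem

### 3.1 Main result

The hypotheses are those of [10]. Remark 3.9 comments on the role of LICQ in the third one.

**Assumption 3.1** *$M$ is compact and not empty.*

**Assumption 3.2** *Each point of $M$ satisfies MFCQ.*

**Assumption 3.3** *$P$ has only nondegenerate KKT points.*

With $G=\min_{i\in I}g_i$ and $G^\varepsilon=\eta_\varepsilon*G$, the smoothed problem for $\varepsilon>0$ is

$$P^\varepsilon:\qquad\min_{x\in\mathbb R^n}f(x)\quad\text{subject to}\quad G^\varepsilon(x)\ge0 .$$

**Theorem 3.4 (Jongen and Stein [10, Theorem 3.7])** *Under Assumptions 3.1–3.3 the following statements hold.*

*(a) $P$ has finitely many KKT points.*

*(b) Choose a neighborhood $U(\bar x)$ of each KKT point $\bar x$ of $P$. For all small $\varepsilon>0$, every KKT point of $P^\varepsilon$ lies in one of these neighborhoods.*

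*(c) Suppose that the closure of $U(\bar x)$ contains no KKT point of $P$ other than $\bar x$, which can be arranged by (a). Then, for all small $\varepsilon>0$, the problem $P^\varepsilon$ has exactly one KKT point $x^\varepsilon$ in $U(\bar x)$. This point is nondegenerate and has the same Morse index as $\bar x$.*

Section 3.2 proves (a), (b), and the case of (c) without active constraints. Sections 3.3–3.6 treat the remaining case.

### 3.2 An error bound

Let $\iota(z)$ be the smallest index $i$ with $g_i(z)=G(z)$. For this index, $g_i-G$ attains its minimum at $z$. Hence $\nabla G(z)=\nabla g_{\iota(z)}(z)$ wherever the locally Lipschitz function $G$ is differentiable, and

$$\nabla G^\varepsilon(x)=\int_{\mathbb R^n}\eta_\varepsilon(x-z)\,\nabla g_{\iota(z)}(z)\,dz. \tag{3.1}$$

We set $P^0=P$. At a KKT point of $P^\varepsilon$ with $\varepsilon>0$, let $\mu$ be the multiplier, taken as zero if the constraint is inactive. For $\varepsilon=0$, let $\mu$ be the sum of the multipliers.

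**Lemma 3.5** *Let Assumptions 3.1–3.3 hold, let $\varepsilon_k\ge0$ tend to zero, and let $x^k$ be a KKT point of $P^{\varepsilon_k}$ with associated number $\mu_k$. Then there is a KKT point $\bar x$ of $P$ such that, along a subsequence,*

$$\|x^k-\bar x\|=O(\varepsilon_k)\qquad\text{and}\qquad\mu_k\to\bar\mu:=\sum_{i\in I_0(\bar x)}\bar\lambda_i .$$

*Proof* Let $x$ be a KKT point of $P^\varepsilon$ with $0<\varepsilon\le1$. Since $G^\varepsilon(x)\ge0$ is an average of $G$ over $B(x,\varepsilon)$, this ball meets $M$. It therefore lies in a fixed large ball, on which $G$, $g_i$ and $\nabla g_i$ are Lipschitz. Split $\mu$ into the nonnegative summands

$$\lambda_i=\mu\int_{\{\iota=i\}}\eta_\varepsilon(x-z)\,dz,\qquad i\in I.$$

With a constant $C$ independent of $x$, $\mu$ and $\varepsilon$, we obtain

$$\operatorname{dist}(x,M)\le\varepsilon,\qquad\Big\|\nabla f(x)-\sum_{i\in I}\lambda_i\nabla g_i(x)\Big\|\le C\varepsilon\mu,\qquad|g_i(x)|\le C\varepsilon\ \text{ if }\lambda_i>0. \tag{3.2}$$

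The second estimate follows from (3.1). For the third, $\lambda_i>0$ implies $G^\varepsilon(x)=0$ and $g_i(z)=G(z)$ for some $z\in B(x,\varepsilon)$, so that

$$|g_i(x)|\le|g_i(x)-g_i(z)|+|G(z)-G^\varepsilon(x)|\le C\varepsilon .$$

For $\varepsilon=0$, (3.2) holds with the multipliers of $P$, extended by zero.

Let $\lambda^k$ be the vector belonging to $x^k$. By (3.2) we may assume $x^k\to\bar x\in M$, and then $\lambda^k_i=0$ for $i\notin I_0(\bar x)$ and large $k$. Testing the second estimate with an MFCQ vector $\xi$ at $\bar x$ gives $Df(x^k)\xi\ge\gamma\mu_k$ for some $\gamma>0$ and all large $k$. Thus $(\lambda^k)$ is bounded, and each of its cluster points is a multiplier vector for $\bar x$. So $\bar x$ is a KKT point, and it is nondegenerate. In particular its multipliers are unique, and $\lambda_i^k\to\bar\lambda_i>0$ for $i\in I_0(\bar x)$.

We now drop the components $\lambda_i$ with $i\notin I_0(\bar x)$. By (3.2), the $C^1$-map

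$$\Phi(x,\lambda)=\Big(\nabla f(x)-\sum_{i\in I_0(\bar x)}\lambda_i\nabla g_i(x),\ \big(-g_i(x)\big)_{i\in I_0(\bar x)}\Big)$$

satisfies $\Phi(x^k,\lambda^k)=O(\varepsilon_k)$. It vanishes at $(\bar x,\bar\lambda)$, where its Jacobian is nonsingular by Lemma 2.1. Its local inverse is Lipschitz, and so $\|x^k-\bar x\|=O(\varepsilon_k)$. □

With $\varepsilon_k=0$, the lemma says that each sequence of KKT points of $P$ has a constant subsequence. This is Theorem 3.4(a). With $\varepsilon_k>0$, it excludes a sequence of KKT points outside the sets $U(\bar x)$. This is Theorem 3.4(b).

Next consider (c) for $I_0(\bar x)=\emptyset$. For small $\varepsilon$, both $G$ and $G^\varepsilon$ are positive on a fixed ball around $\bar x$ inside $U(\bar x)$. On this ball the two problems are the same unconstrained problem. By Lemma 3.5 the ball contains all KKT points of $P^\varepsilon$ in $U(\bar x)$ for small $\varepsilon$. Hence (c) holds with $x^\varepsilon=\bar x$.

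### 3.3 The rescaled KKT system and its limit

For the rest of the proof, $\bar x$ is a nondegenerate KKT point with $I_0:=I_0(\bar x)=\{1,\dots,m\}$ and $1\le m\le n$. Mollification commutes with translations and orthogonal maps. We may therefore assume

$$\bar x=0,\qquad f(0)=0,\qquad T_{\bar x}M=\{0\}\times\mathbb R^{n-m}.$$

We write $d=(y,t)\in\mathbb R^m\times\mathbb R^{n-m}$ and denote the corresponding partial gradients by $\nabla_y$ and $\nabla_t$. For $m=n$, everything involving $t$ is omitted. Then

$$\nabla g_i(0)=(a_i,0)\quad(i\in I_0),\qquad\nabla f(0)=(c,0),\qquad c=\sum_{i\in I_0}\bar\lambda_ia_i\ne0, \tag{3.3}$$

where $a_1,\dots,a_m$ is a basis of $\mathbb R^m$. Put

$$\ell(y)=\min_{i\in I_0}a_i^\top y,\qquad S_i=\{y\in\mathbb R^m\mid a_i^\top y=\ell(y)\},\qquad\rho(y)=\int_{\mathbb R^{n-m}}\eta(y,t)\,dt .$$

The closed cones $S_i$ cover $\mathbb R^m$ and overlap only within finitely many hyperplanes. The kernel $\rho$ is smooth, has integral one, is positive on the open unit ball and vanishes elsewhere. Thus $\psi:=\rho*\ell$ is smooth and concave, and

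$$\nabla\psi(y)=\sum_{i\in I_0}\theta_i(y)a_i,\qquad\theta_i(y):=\int_{S_i}\rho(y-z)\,dz,\qquad\sum_{i\in I_0}\theta_i(y)=1. \tag{3.4}$$

For $\varepsilon>0$ we define the rescaled Lagrange function and its weighted gradient,

$$\Lambda_\varepsilon(y,\mu,t)=\frac{f(\varepsilon d)-\mu G^\varepsilon(\varepsilon d)}{\varepsilon},\qquad H_\varepsilon=\begin{pmatrix}\nabla_{(y,\mu)}\Lambda_\varepsilon\\ \varepsilon^{-1}\nabla_t\Lambda_\varepsilon\end{pmatrix}.$$

For $\mu>0$, the equation $H_\varepsilon(y,\mu,t)=0$ says exactly that $\varepsilon d$ is a KKT point of $P^\varepsilon$ with multiplier $\mu$. Finally, let $\Lambda_0(y,\mu)=c^\top y-\mu\psi(y)$.

**Lemma 3.6** *There is a smooth function $r(y,\mu)$ such that, for $\varepsilon\searrow0$, the maps $H_\varepsilon$ converge in $C^1_{\rm loc}$ to*

$$H_0(y,\mu,t)=\begin{pmatrix}\nabla\Lambda_0(y,\mu)\\[2pt] \Big(D_t^2f(0)-\mu\sum_{i\in I_0}\theta_i(y)D_t^2g_i(0)\Big)t+r(y,\mu)\end{pmatrix}.$$

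*Proof* Put $u_\varepsilon(d)=\varepsilon^{-1}G(\varepsilon d)$ and $q_\varepsilon(d)=\varepsilon^{-1}(\nabla_tg_{\iota(\varepsilon d)})(\varepsilon d)$. Scaling the integration variable in the definition of $G^\varepsilon$ and in (3.1) gives

$$\Lambda_\varepsilon=\varepsilon^{-1}f(\varepsilon d)-\mu\,(\eta*u_\varepsilon)(d),\qquad\varepsilon^{-1}\nabla_t\Lambda_\varepsilon=\varepsilon^{-1}(\nabla_tf)(\varepsilon d)-\mu\,(\eta*q_\varepsilon)(d).$$

By (3.3) and $f\in C^2$, we have $\varepsilon^{-1}f(\varepsilon d)\to c^\top y$ in $C^2_{\rm loc}$ and $\varepsilon^{-1}(\nabla_tf)(\varepsilon d)\to D\nabla_tf(0)d$ in $C^1_{\rm loc}$.

Let $d$ range over a bounded set. Then $\iota(\varepsilon d)\in I_0$ for small $\varepsilon$, and for $i\in I_0$ we have, uniformly,

$$\varepsilon^{-1}g_i(\varepsilon d)\to a_i^\top y,\qquad\varepsilon^{-1}(\nabla_tg_i)(\varepsilon d)\to D\nabla_tg_i(0)d .$$

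Hence $u_\varepsilon$ and $q_\varepsilon$ stay bounded, and $u_\varepsilon(d)\to\ell(y)$. If $y$ lies in only one cone $S_i$, then $\iota(\varepsilon d)=i$ for small $\varepsilon$. So, almost everywhere,

$$q_\varepsilon(d)\to q_0(d):=\sum_{i\in I_0}\mathbf 1_{S_i}(y)\,D\nabla_tg_i(0)d .$$

Lemma 2.3 now yields $\Lambda_\varepsilon\to\Lambda_0$ in $C^2_{\rm loc}$ and

$$\varepsilon^{-1}\nabla_t\Lambda_\varepsilon\to D\nabla_tf(0)d-\mu\,(\eta*q_0)(d)\quad\text{in }C^1_{\rm loc}.$$

Let $r(y,\mu)$ be the value of this limit at $t=0$. Since $q_0$ is affine in $t$, we have

$$(\eta*q_0)(y,t)=(\eta*q_0)(y,0)+\sum_{i\in I_0}\theta_i(y)D_t^2g_i(0)\,t,$$

which gives the stated form of $H_0$. □

### 3.4 The solution of the limit system

**Lemma 3.7** *If $\theta_i(y)>0$ for all $i\in I_0$, then $v^\top D^2\psi(y)v<0$ for every $v\ne0$ with $c^\top v=0$.*

*Proof* We may assume $\|v\|=1$. The numbers $a_i^\top v$ are not all zero, and $\sum_i\bar\lambda_ia_i^\top v=0$. Hence both $J=\{i\in I_0\mid a_i^\top v>0\}$ and $I_0\setminus J$ are nonempty. The closed sets $\bigcup_{i\in J}S_i$ and $\bigcup_{i\in I_0\setminus J}S_i$ cover the connected set $B(y,1)$, and by hypothesis both meet it. They thus share a point $\bar z\in B(y,1)$. The function $s\mapsto\ell(\bar z+sv)$ has a kink at $s=0$, because its left slope is positive and its right slope is not.

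For any $z$, the function $s\mapsto\ell(z+sv)$ is concave and piecewise affine. Let its slope drop by $\kappa_j>0$ at the points $s_j$. Two integrations by parts in $s$ give

$$h(z):=\int_{\mathbb R}(\partial_v^2\rho)(y-z-sv)\,\ell(z+sv)\,ds=-\sum_j\kappa_j\,\rho(y-z-s_jv)\le0,$$

and $h(\bar z)<0$. By its definition, $h$ is continuous and constant along lines parallel to $v$. Fubini's theorem yields $v^\top D^2\psi(y)v=\int_{v^\perp}h(z)\,dz<0$. □

**Proposition 3.8** *The map $H_0$ has exactly one zero $\bar w=(\bar y,\bar\mu,\bar t)$. Here $\bar\mu=\sum_{i\in I_0}\bar\lambda_i>0$, and*

$$DH_0(\bar w)=\begin{pmatrix}K_0&0\\ R_0&Q_0\end{pmatrix},\qquad Q_0=D_t^2L(0),$$

*where $K_0$ is symmetric and nonsingular with $\operatorname{ind}K_0=1$. In particular, $DH_0(\bar w)$ is nonsingular.*

*Proof* The first block of the equation $H_0=0$ reads

$$c=\mu\nabla\psi(y),\qquad\psi(y)=0. \tag{3.5}$$

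To solve it, consider the convex problem

$$\min_{y\in\mathbb R^m}\ c^\top y\quad\text{subject to}\quad\psi(y)\ge0 .$$

We have $|\psi-\ell|\le\alpha:=\max_i\|a_i\|$. So the point with $a_i^\top y=\alpha$ for all $i$ is feasible, and each feasible point satisfies $a_i^\top y\ge-\alpha$ for all $i$. Since $c^\top y=\sum_i\bar\lambda_ia_i^\top y$ with $\bar\lambda_i>0$, the feasible lower level sets are compact, and a minimizer exists. The constraint is active there because $c\neq0$, and $\nabla\psi\ne0$ by (3.4). The Lagrange multiplier rule gives (3.5).

At any solution of (3.5), comparing coefficients in (3.3) and (3.4) shows

$$\mu\,\theta_i(y)=\bar\lambda_i,\qquad i\in I_0. \tag{3.6}$$

Thus $\mu=\sum_i\bar\lambda_i=\bar\mu$, and Lemma 3.7 applies at $y$. If $y$ and $y+v$ both solve (3.5), the concave function $s\mapsto\psi(y+sv)$ has equal values and equal derivatives at $s=0$ and $s=1$. It is then constant on $[0,1]$. This gives $c^\top v=0$ and $v^\top D^2\psi(y)v=0$, so $v=0$. Hence (3.5) has exactly one solution $(\bar y,\bar\mu)$. Since $\ker D\psi(\bar y)=c^\perp$, Lemmas 3.7 and 2.1 show that

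$$K_0=D^2\Lambda_0(\bar y,\bar\mu)=\begin{pmatrix}-\bar\mu D^2\psi(\bar y)&-\nabla\psi(\bar y)\\ -D\psi(\bar y)&0\end{pmatrix}$$

is nonsingular with index one.

By (3.6), the second block of $H_0=0$ becomes $D_t^2L(0)\,t+r(\bar y,\bar\mu)=0$. Its matrix $Q_0$ represents $D^2L(\bar x)|_{T_{\bar x}M}$ and is therefore nonsingular. This determines $\bar t$. □

### 3.5 Existence and uniqueness of the KKT point

By Lemma 3.6 and Proposition 3.8 we may apply Lemma 2.2. For small $\varepsilon>0$ it provides a zero $w^\varepsilon=(y^\varepsilon,\mu^\varepsilon,t^\varepsilon)$ of $H_\varepsilon$, unique in a fixed ball $W$ around $\bar w$, with $w^\varepsilon\to\bar w$. Then $\mu^\varepsilon>0$, and

$$x^\varepsilon:=\varepsilon\,(y^\varepsilon,t^\varepsilon)$$

is a KKT point of $P^\varepsilon$ in $U(\bar x)$.

Suppose that for some sequence $\varepsilon_k\searrow0$ there are further KKT points $x^k=\varepsilon_k(y^k,t^k)\ne x^{\varepsilon_k}$ of $P^{\varepsilon_k}$ in $U(\bar x)$, with multipliers $\mu_k$. Pass to the subsequence from Lemma 3.5. By the choice of $U(\bar x)$ its limit is $\bar x=0$. Hence $(y^k,t^k)$ is bounded and $\mu_k\to\bar\mu>0$.

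For large $k$, the points $w^k=(y^k,\mu_k,t^k)$ thus form a bounded sequence with $H_{\varepsilon_k}(w^k)=0$. Each cluster point is a zero of $H_0$, so $w^k\to\bar w$. Eventually $w^k\in W$, which forces $w^k=w^{\varepsilon_k}$. This contradiction proves uniqueness in $U(\bar x)$.

### 3.6 The Morse index

For small $\varepsilon$ the multiplier $\mu^\varepsilon$ is positive. LICQ holds at $x^\varepsilon$ because $\mu^\varepsilon\nabla G^\varepsilon(x^\varepsilon)=\nabla f(x^\varepsilon)\to\nabla f(0)\ne0$. By Lemma 2.1 it remains to show that

$$\begin{pmatrix}D^2f(x^\varepsilon)-\mu^\varepsilon D^2G^\varepsilon(x^\varepsilon)&-\nabla G^\varepsilon(x^\varepsilon)\\ -DG^\varepsilon(x^\varepsilon)&0\end{pmatrix} \tag{3.7}$$

is nonsingular with index $1+\operatorname{ind}Q_0$.

The matrix (3.7) is the Hessian of $f(x)-\mu G^\varepsilon(x)$ with respect to $(x,\mu)$. This function differs from $\Lambda_\varepsilon$ by an invertible linear change of variables and a positive factor. So (3.7) is congruent to

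$$D^2\Lambda_\varepsilon(w^\varepsilon)=\begin{pmatrix}K_\varepsilon&\varepsilon R_\varepsilon^\top\\ \varepsilon R_\varepsilon&\varepsilon Q_\varepsilon\end{pmatrix},\qquad\text{where}\qquad DH_\varepsilon(w^\varepsilon)=\begin{pmatrix}K_\varepsilon&\varepsilon R_\varepsilon^\top\\ R_\varepsilon&Q_\varepsilon\end{pmatrix}.$$

Lemma 3.6 gives $(K_\varepsilon,R_\varepsilon,Q_\varepsilon)\to(K_0,R_0,Q_0)$. Dividing the $t$-rows and $t$-columns of $D^2\Lambda_\varepsilon(w^\varepsilon)$ by $\sqrt\varepsilon$ is a further congruence, and it produces

$$\begin{pmatrix}K_\varepsilon&\sqrt\varepsilon\,R_\varepsilon^\top\\ \sqrt\varepsilon\,R_\varepsilon&Q_\varepsilon\end{pmatrix}\ \longrightarrow\ \begin{pmatrix}K_0&0\\ 0&Q_0\end{pmatrix}\qquad(\varepsilon\searrow0).$$

The limit is nonsingular with index $1+\operatorname{ind}Q_0$. By continuity of the eigenvalues and Sylvester's law of inertia, the same holds for (3.7) when $\varepsilon$ is small. Hence $x^\varepsilon$ is nondegenerate, and its Morse index is $\operatorname{ind}Q_0$, the Morse index of $\bar x$. Theorem 3.4 is proved. □

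**Remark 3.9** In [10], LICQ appears in the definition of a KKT point, whereas we list it under nondegeneracy. For part (b), Assumption 3.3 has to cover every feasible point that satisfies the multiplier rule, as it does here. For example, take $n=1$, $f(x)=x$ and $g_1(x)=g_2(x)=1-x^2$. No point satisfies both LICQ and the multiplier rule, yet $P^\varepsilon$ has a KKT point near $-1$.

Part (c) does not depend on this convention, because its proof is local. Let $\bar x$ be any nondegenerate KKT point. For a convergent sequence, the proof of Lemma 3.5 uses MFCQ and nondegeneracy only at the limit. With $\varepsilon_k=0$ it shows that $\bar x$ is an isolated KKT point. Moreover, MFCQ persists at feasible points near $\bar x$. Thus, for a sufficiently small closed ball $U(\bar x)$, the conclusion of (c) holds without Assumptions 3.1–3.3.
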